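\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Levy}{L\'evy\ }

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{subsection}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{Jumps and exactly unbiased estimation\\ for the Graph Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}
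\maketitle

\begin{abstract}
We study a Graph Ornstein-Uhlenbeck (GrOU) process, observed continuously, in which every node and every edge of a known graph has its own coefficient. Under exponential moment conditions, we use the jumps as instruments to build exactly unbiased estimators of the whole dynamics matrix on any fixed horizon. If the \Levy measure is known, it is enough that the jumps span each neighbourhood. If it is unknown, we require the small jumps to be more than logarithmically active. When the graph is complete or the nodes jump independently, each condition is also necessary for such estimators to exist on all horizons with locally bounded variance. For a stationary process with a non-degenerate Brownian part, unbiasedness is compatible with asymptotic efficiency. On bounded-degree graphs with $d$ nodes, under uniform bounds on the model and a uniform version of the second condition, the average momentum and network effects are estimated at rate $d^{-1/2}$ while the horizon stays fixed. By contrast, with Brownian noise alone and a suitable fixed initial state, the minimax error for the average network effect is at least of order $(\log d)^{-4}$ on graphs such as the square lattice, even when the law of the noise is known.
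\end{abstract}

\noindent{\bf Keywords:} Ornstein-Uhlenbeck processes, multivariate \Levy process, unbiased estimation, incidental parameters, network autoregression, central limit theorem, minimax lower bound.

\section{Introduction}

Many networks are observed at a large number of nodes but only for a short time, and there is rarely a reason for all the nodes to react in the same way. The Graph Ornstein-Uhlenbeck (GrOU) process of \citet{CV20a} describes such data in continuous time. Each node responds to its own value, which is the \emph{momentum} effect, and to the values of its neighbours, which is the \emph{network} effect. The model comes in two forms. The $\theta$-GrOU process has two parameters and treats all nodes alike. The $\psi$-GrOU process has one parameter per node and per edge, and none of these can be estimated consistently on a fixed horizon when the Brownian part of the noise is non-degenerate. One would like to allow the second model and still estimate the two average effects with the accuracy of the first.

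The obstacle is bias. Averaging over $d$ nodes divides a variance by $d$ but leaves a bias unchanged. The bias of the maximum likelihood estimator (MLE) of mean reversion is well documented, and approximate corrections are available \citep{TC09,Yu12,BUWY15}. Exact unbiasedness is classically obtained from sequential plans, whose horizon is random and unbounded \citep[Chapter 17]{LS01}. The inference theory for GrOU processes and related models relies on long horizons \citep{Mai14,CV20a,CV20b,YSM21,LPV23,CV26,DJ26}. For short discrete-time panels with feedback and unrestricted individual coefficients, the mean coefficient is in general not even identified \citep{Cha22,Lee26}, and \citet{Lee26} traces this to the lack of an unbiased estimator for a single unit. \citet{TY26} recover identification with strictly exogenous covariates and a distributional restriction.

In this article, we show that the jumps of the driving \Levy process remove this obstacle. The likelihood approach filters the jumps out of the increments. We use them as instruments instead: a continuous record reveals them, and they are independent of the Brownian noise, so an estimator may anticipate them without creating bias. All our results assume a continuous record and a known graph, and the positive results assume exponential moments.

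First, we construct exactly unbiased estimators of the dynamics matrix on any fixed horizon. The matrix need not be stable, and the drift and Brownian covariance of the noise and the initial law are unknown. If the \Levy measure is known, it suffices that the jumps span each neighbourhood, which allows compound Poisson noise. If the small jumps are more than logarithmically active, the \Levy measure need not be known either. The error in each row has moments bounded independently of $d$. For a stationary process with a non-degenerate Brownian part, a modified estimator is both exactly unbiased and asymptotically efficient.

Second, we fix the horizon and let the graph grow, keeping the degrees and the bounds on the model fixed. Under the activity condition, the average momentum and network effects are estimated at rate $d^{-1/2}$, with a feasible central limit theorem. No model is imposed on the heterogeneity, and the jumps may be common to many nodes. The same rate holds under the spanning condition if the \Levy measure is known and the nodes jump independently.

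Finally, we prove that the jumps are needed. For complete graphs, and for any graph whose nodes jump independently, our two conditions characterise the existence, on all horizons, of unbiased estimators with locally bounded variance. With Brownian noise alone, every even cycle of the graph produces an exact linear relation between the derivatives of the likelihood. If a positive fraction of the nodes lie on disjoint cycles of a fixed even length, this forces a minimax error of order at least $(\log d)^{-4}$ for the average network effect. The bound holds for a suitable deterministic initial state, with stable matrices and a fully known noise.

We are not aware of an earlier fixed-horizon unbiased estimator of a dynamics matrix, nor of the cycle relation. Several ingredients are borrowed. Unbiased telescoping series with inverse probability weights appear in \citet{McL11} and \citet{RG15}. Correcting an estimator so that its error becomes a martingale is the idea of \citet{DMST18}. Our local averages resemble the pre-averages of \citet{JLMPV09}, and the averaging over nodes is the mean group principle of \citet{PS95}. The lower bound uses the moment matching method of \citet{LNS99} and \citet{CL11}.

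Section \ref{sec:model} describes the model and the assumptions. The estimators are defined and shown to be unbiased in Section \ref{sec:est}. Section \ref{sec:asy} treats long horizons and large graphs, and Section \ref{sec:conv} contains the converse results. The longer proofs are in the appendix.

\section{A heterogeneous Graph Ornstein-Uhlenbeck process}\label{sec:model}
In this section, we fix the model, the quantities to be estimated and the conditions on the noise.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{op}$ for the operator norm, $\|\cdot\|_p$ for the norm of $L^p(\Pp)$ and $\|\cdot\|_{[0,T]}$ for that of $L^2([0,T])$. The identity matrix is $I$, the indicator function is $\ind$, and $\succeq$ is the positive semidefinite order. For $x\in\R^d$ and $S\subseteq\{1,\dots,d\}$, we put $x^S:=(x^{(j)})_{j\in S}$.

\subsection{The OU process on a graph}
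Let $A=(a_{ij})$ be the known adjacency matrix of a graph on $d$ nodes, possibly directed, with $a_{ii}=0$. The neighbourhood of node $i$ is $S_i:=\{i\}\cup\{j:a_{ij}=1\}$, and $k$ is an integer with $|S_i|\le k$ for all $i$. Let $\cQ$ be the space of $d\times d$ matrices with $Q_{ij}=0$ for $j\notin S_i$. We observe the solution of
\begin{equation}\label{eq:sde}
dY_t=-QY_t\,dt+dL_t,\qquad t\in[0,T],\quad Q\in\cQ,
\end{equation}
where $L$ is a \Levy process independent of $Y_0$. Its triplet is $(b,\Sigma,\nu)$, with truncation at $|z|\le1$. We write $\cF_t:=\sigma(Y_0,L_s,\,s\le t)$.

This is the $\psi$-GrOU process of \citet{CV20a}, without the stability requirement. The average network and momentum effects are
\begin{equation}\label{eq:avg}
\bar\theta_1(Q):=\frac1d\sum_{i}\sum_{j\ne i}Q_{ij},\qquad \bar\theta_2(Q):=\frac1d\sum_iQ_{ii}.
\end{equation}
The $\theta$-GrOU process has $Q=\theta_2I+\theta_1\bar A$, with $\bar A$ the row-normalised adjacency matrix. If every node has a neighbour, \eqref{eq:avg} then returns $\theta_1$ and $\theta_2$.

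\begin{assumption}\label{as:mom}
There is $B>0$ such that, for all $i$,
$$\sum_j|Q_{ij}|\le B,\qquad \E\exp\big(|Y^{(i)}_0|/B\big)\le2,\qquad \E\exp\big(|L^{(i)}_1|/B\big)\le2.$$
\end{assumption}

\subsection{The jump component}\label{sec:jumps}
Write $L_t=bt+W_t+J_t$, where $W$ is a Brownian motion with covariance $\Sigma$ and $J$ is the jump part. The process $Z:=Y-J$ is continuous and satisfies
\begin{equation}\label{eq:Z}
dZ_t=(b-QY_t)\,dt+dW_t.
\end{equation}
Put $\cG:=\sigma(Y_0,J_s,\,s\le T)$ and $\cG_t:=\cG\vee\cF_t$. By independence, $W$ is also a $(\cG_t)$-Brownian motion.

The path of $Y$ determines $J$ up to a linear function of time, without any knowledge of the parameters. Indeed, let $J^\epsilon_t$ be the sum of the jumps of $Y$ up to time $t$ with norm above $\epsilon$. By the L\'evy-It\^o decomposition \citep[Theorem 19.2]{Sato99}, $J^\epsilon_t-(t/T)J^\epsilon_T$ converges almost surely to $J^\circ_t:=J_t-(t/T)J_T$, uniformly in $t$, as $\epsilon\to0$. Our estimators do not change when a linear function is moved from $J$ to $Z$. They can therefore be computed from $J^\circ$ and $Y-J^\circ$.

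We measure the activity of the jumps by
$$\Psi(\xi):=\int\big(1\wedge(\xi^\top z)^2\big)\,\nu(dz),\qquad
h(r):=\min_i\ \min\big\{\Psi(\xi):|\xi|=r,\ \xi^{(j)}=0\text{ for }j\notin S_i\big\}.$$

\begin{assumption}[Spanning jumps]\label{as:span}
We have $h(1)\ge1/B$.
\end{assumption}

\begin{assumption}[Active jumps]\label{as:act}
There is a non-decreasing function $\omega\ge0$ tending to infinity such that $h(r)\ge\omega(r)\log r$ for all $r\ge1$.
\end{assumption}

For a single model, Assumption \ref{as:span} says that the vectors $z^{S_i}$, for $z$ in the support of $\nu$, span $\R^{S_i}$ for each $i$. If the nodes jump independently, it only asks that each node can jump. Assumption \ref{as:act} says that $h(r)/\log r\to\infty$. It holds for non-degenerate normal inverse Gaussian noise and for independent tempered stable components of positive index. It fails for compound Poisson and variance gamma noise. It is a condition of the type of \citet{HW42}, and \citet{BK09} use it in this form to study the smoothness of OU densities.

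\section{Jump instruments and estimators}\label{sec:est}
We estimate $Q$ row by row. Fix a node $i$, and write $S:=S_i$ and $q:=(Q_{ij})_{j\in S}$. The index $i$ is shown only when several rows are involved.

\subsection{The instruments}
Split $(0,T)$ into the stages
$$I_m:=\Big(T-\frac Tm,\ T-\frac T{m+1}\Big],\qquad |I_m|=\frac{T}{m(m+1)},\qquad m\ge1.$$
Let $\phi$ be the piecewise linear function through $(0,0)$, $(\frac14,1)$, $(\frac34,-1)$ and $(1,0)$, extended by zero. Then $\int\phi=\int\phi'=0$, $\int\phi^2=1/3$ and $\int\phi'^2=16$. Also, $\phi$ maps the uniform law on $[0,1]$ to the uniform law on $[-1,1]$.

For a \emph{level} $n\ge1$, put $\rho:=2^{nm^3}$ and cut $I_m$ into $k\rho^2$ cells of common length $\delta$. If cell $l$ starts at $t_l$, define $\phi_l(t):=\phi((t-t_l)/\delta)$ and
$$\zeta_l:=\int\phi_l\,dJ^S=-\int\phi_l'(t)J^S_t\,dt,\qquad G_{n,m}:=\sum_l\zeta_l\zeta_l^\top,\qquad
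\Omega_{n,m}:=\{G_{n,m}\succeq\rho^{-1}I\}.$$
These depend only on the increments of $J^S$ over $I_m$. The event $\Omega_{n,m}$ says that stage $m$ contains enough jumps.

\begin{lemma}\label{lem:gram}
Suppose that Assumption \ref{as:mom} holds. Then $\sup_{n,m}\|\tr G_{n,m}\|_p\le C_p$ for every $p\ge1$. Moreover:
\begin{enumerate}
\item Under Assumption \ref{as:span}, there are $c>0$ and $n_1$ such that $\Pp(\Omega_{n,m})\ge cm^{-2k}$ for all $n\ge n_1$ and $m\ge1$.
\item Under Assumption \ref{as:act}, $\sum_m\Pp(\Omega_{n,m}^c)\le C_pe^{-pn}$ for all $n\ge1$ and $p\ge1$.
\end{enumerate}
The constants depend only on $k,T,B$, on $p$ where indicated, and on $\omega$ in part 2.
\end{lemma}
\begin{proof}See Appendix \ref{pf:gram}.\end{proof}

Let $\kappa$ be a $\cG$-measurable level. With the cells of that level, define the $\R^S$-valued instrument
$$U_m(t):=G_{\kappa,m}^{-1}\sum_l\zeta_l\phi_l(t)\quad\text{on }\Omega_{\kappa,m},\qquad U_m:=0\quad\text{otherwise}.$$
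The stage estimator and its \emph{defect} are
$$\widehat q_m:=\int U_m'(t)\,dZ^{(i)}_t,\qquad D_m:=-\int U_m(t)\,d(Z^S_t)^\top.$$
Both are observable once $\kappa$ is, because $\int U_m\,dt=\int U_m'\,dt=0$.

\begin{lemma}\label{lem:stage}
On $\Omega_{\kappa,m}$, we have
\begin{equation}\label{eq:stage}
\widehat q_m=(I-D_m)q+\int U_m'\,dW^{(i)},
\end{equation}
together with $\int U_mU_m^\top dt=\frac\delta3G_{\kappa,m}^{-1}$ and $\int U_m'U_m'^\top dt=\frac{16}\delta G_{\kappa,m}^{-1}$.
\end{lemma}
\begin{proof}
By construction, $\int U_m'(J^S)^\top dt=-I$. Integration by parts gives $\int U_m'(Z^S)^\top dt=D_m$. Hence $\int U_m'(Y^S)^\top dt=D_m-I$, and \eqref{eq:stage} follows from \eqref{eq:Z} and $\int U_m'dt=0$. The last two identities hold because the cells are disjoint.
\end{proof}

\subsection{The unbiased estimators}
The systematic error of the first stage is $-D_1q$, with $D_1$ observed. We may estimate it at the second stage, which leaves $-D_1D_2q$, and so on. Short cells make the defects small but the stochastic integrals in \eqref{eq:stage} large. The cells above are chosen so that the product of the past defects outweighs the noise of the current stage. Put $R_0:=I$ and $R_m:=D_1\cdots D_m$.

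\begin{definition}\label{def:est}
The two estimators of $q$ are of the form
\begin{equation}\label{eq:series}
\sum_{m\ge1}\pi_mR_{m-1}\widehat q_m.
\end{equation}
\begin{enumerate}
\item For the \emph{weighted} estimator $\check q$, the level $\kappa$ is the smallest $n$ such that $\Pp(\Omega_{n,m})\ge n^{-1}m^{-2k}$ for all $m$, and $\pi_m:=\prod_{j\le m}\ind_{\Omega_{\kappa,j}}/\Pp(\Omega_{\kappa,j})$.
\item For the \emph{adaptive} estimator $\widetilde q$, the level $\kappa$ is the smallest $n$ such that $\Omega_{n,m}$ occurs for all $m$, and $\pi_m:=1$.
\end{enumerate}
Collecting the rows gives the matrices $\check Q,\widetilde Q\in\cQ$.
\end{definition}

The adaptive estimator uses only the path and the graph. The weighted estimator also uses $\nu$, but no other parameter. We can now state the main result.

\begin{theorem}[Exact unbiasedness on a fixed horizon]\label{th:unb}
Let $T>0$ and suppose that Assumption \ref{as:mom} holds.
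\begin{enumerate}
\item Under Assumption \ref{as:span}, $\E(\check Q\mid Y_0)=Q$ and $\max_i\|\check q_i-q_i\|_p\le C_p$ for all $p\ge1$.
\item Under Assumption \ref{as:act}, $\E(\widetilde Q\mid\cG)=Q$ and $\max_i\|\widetilde q_i-q_i\|_p\le C_p$ for all $p\ge1$. More precisely,
\begin{equation}\label{eq:mart}
\widetilde q_i-q_i=\int_0^TH_i(t)\,dW^{(i)}_t,\qquad H_i:=R_{i,m-1}U_{i,m}'\ \text{ on }I_m.
\end{equation}
\end{enumerate}
In each case, the series \eqref{eq:series} converges almost surely and in every $L^p$. The constant $C_p$ depends only on $p,k,T,B$, and on $\omega$ in part 2.
\end{theorem}
\begin{proof}See Appendix \ref{pf:unb}.\end{proof}

\begin{remark}
Conditionally on $\cG$, the adaptive estimator is integrable and unbiased without any moment assumption. To see this, condition on the event of $\cG$ on which $Y_0$ and all the jumps have norm at most $N$. If the original model satisfies Assumption \ref{as:act}, the conditioned model satisfies Assumptions \ref{as:mom} and \ref{as:act} for some $B$ and $\omega$. These events exhaust the probability space as $N\to\infty$.
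\end{remark}

\section{Asymptotic theory for the estimators}\label{sec:asy}
We first let the horizon grow on a fixed graph, and then let the graph grow over a fixed horizon.

\subsection{Asymptotics for long horizons}
Let $\vartheta\mapsto Q(\vartheta)\in\cQ$ be linear and injective. This covers the $\theta$-GrOU process on a graph with at least one edge, and the free entries of the $\psi$-GrOU process. Define the matrix $X(y)$ by $X(y)\vartheta=Q(\vartheta)y$. For a stationary process with mean $\mu$ and positive definite $\Sigma$, let
$$\cI:=\E\big[X(Y_0-\mu)^\top\Sigma^{-1}X(Y_0-\mu)\big].$$
This matrix is positive definite, since the covariance of $Y_0$ is. It is the Schur complement of the $b$-block in the Fisher information for $(\vartheta,b)$ per unit of time. Thus $\cI^{-1}$ is the efficient covariance for $\vartheta$ when $b$ is unknown. When $\mu=0$, it is also the limiting covariance of the MLE with $b$ known.

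\begin{theorem}[Unbiasedness and efficiency]\label{th:eff}
Suppose that Assumptions \ref{as:mom} and \ref{as:act} hold and that $\Sigma$ is positive definite. There are estimators $\widetilde\vartheta_T$, for $T>27$, which use no knowledge of $(b,\Sigma,\nu)$, have finite moments of all orders and satisfy $\E\widetilde\vartheta_T=\vartheta$. If, in addition, the eigenvalues of $Q(\vartheta)$ have positive real parts and $Y$ is stationary, then
$$T^{1/2}(\widetilde\vartheta_T-\vartheta)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\cI^{-1}),\qquad\text{as }T\to\infty.$$
If $\nu$ may be used, Assumption \ref{as:act} can be replaced by Assumption \ref{as:span}.
\end{theorem}
\begin{proof}See Appendix \ref{pf:eff}.\end{proof}

\subsection{Asymptotics for large graphs}
Consider a sequence of models with $d\to\infty$, along which $k,T,B$ and $\omega$ stay fixed. The number of unknown coefficients is proportional to $d$.

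\begin{assumption}\label{as:graph}
Every node has at least one neighbour and belongs to at most $k$ of the sets $S_i$. Moreover, $\Sigma\succeq B^{-1}I$ and $\sum_j|\Sigma_{ij}|\le B$ for all $i$.
\end{assumption}

Let $\bar\theta$ be either of the averages in \eqref{eq:avg}. We can write $\bar\theta(Q)=d^{-1}\sum_iv_i^\top q_i$ for non-zero vectors $v_i\in\{0,1\}^{S_i}$. With $H_i$ as in \eqref{eq:mart}, define
$$K_t:=\big(v_i^\top H_i(t)\big)_{i\le d},\qquad V:=\int_0^TK_t^\top\Sigma K_t\,dt.$$
The quantity $V$ is observable, since the continuous part of the quadratic variation of $Y$ gives $\Sigma$.

\begin{theorem}[Average effects on a fixed horizon]\label{th:avg}
Suppose that Assumptions \ref{as:mom} and \ref{as:graph} hold.
\begin{enumerate}
\item Under Assumption \ref{as:act}, we have $\E\big(\bar\theta(\widetilde Q)-\bar\theta(Q)\big)^2=d^{-2}\E V\le C/d$, and
$$\frac{d}{\sqrt V}\big(\bar\theta(\widetilde Q)-\bar\theta(Q)\big)\xrightarrow{\ \mathcal L\ }\mathcal N(0,1),\qquad\text{as }d\to\infty.$$
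\item Under Assumption \ref{as:span}, if the components of $J$ are independent, then $\E\big(\bar\theta(\check Q)-\bar\theta(Q)\big)^2\le C/d$.
\end{enumerate}
The constant $C$ depends only on $k,T,B$, and on $\omega$ in part 1.
\end{theorem}
\begin{proof}See Appendix \ref{pf:avg}.\end{proof}

Part 1 gives confidence intervals of length $O_{\Pp}(d^{-1/2})$. It assumes no stability, no stationarity, and no decay of dependence between the initial values or the jumps of distant nodes.

\section{The necessity of jumps}\label{sec:conv}
In this section, we show that the conditions on the jumps are sharp, and that the parametric rate can be lost entirely when there are no jumps.

\subsection{A characterisation}
Take $Y_0=0$ and $\Sigma=I$. We call an estimator $\widehat Q$ \emph{exact under $\nu$} if, when the \Levy measure is $\nu$, we have $\E\widehat Q=Q$ for all $(Q,b)\in\cQ\times\R^d$ and $\E|\widehat Q|^2$ is locally bounded in $(Q,b)$. To express that $\nu$ is not known precisely, let $\mathcal V(\nu)$ be the family of restrictions $\nu|_{F^c}$, where $F$ is a Borel set with $\nu(F)<\infty$.

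\begin{theorem}[Existence of unbiased estimators]\label{th:iff}
Suppose that $\int_{|z|>1}e^{\epsilon|z|}\nu(dz)<\infty$ for some $\epsilon>0$. Suppose also that the graph is complete or that $\nu$ is concentrated on the coordinate axes.
\begin{enumerate}
\item For any given $T>0$, an estimator that is exact under $\nu$ exists if and only if $h(1)>0$.
\item There exists, for every $T>0$, a single estimator that is exact under all the measures in $\mathcal V(\nu)$ if and only if $h(r)/\log r\to\infty$ as $r\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf:iff}.\end{proof}

\subsection{The Brownian case}
The necessity proof above uses the fact that $b$ is unknown. The graph creates a second obstruction, which remains when the whole triplet is known.

Consider a cycle on the nodes $1,\dots,2r$, with $r\ge2$, edges in both directions and indices taken modulo $2r$. Let $L$ be a standard Brownian motion and let $Y_0=x$. The likelihood with respect to $Q=0$ is
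$$\Lambda(Q)=\exp\Big(-\int_0^T(QY_t)^\top dY_t-\frac12\int_0^T|QY_t|^2dt\Big).$$
With $\partial_{ij}:=\partial/\partial Q_{ij}$, define the differential operators
$$\nabla_{ij}:=x^{(i)}x^{(j)}+T\,\ind_{\{i=j\}}-\partial_{ij}-\partial_{ji},\qquad
\cD:=\sum_{i=1}^{2r}(-1)^{i-1}\big(\nabla_{ii}\nabla_{i+1,i+1}-\nabla_{i,i+1}^2\big).$$

\begin{lemma}[The cycle relation]\label{lem:cycle}
Let $g(Q):=\sum_{i\ne j}Q_{ij}$. At $Q=0$, we have
$$\cD\Lambda=0\ \text{ almost surely},\qquad\cD1=0,\qquad\cD g=4\sum_{i=1}^{2r}(-1)^{i-1}x^{(i)}x^{(i+1)}.$$
\end{lemma}
\begin{proof}
Let $\Lambda_1:=\exp(-\sum_{ij}Q_{ij}\int Y^{(j)}dY^{(i)})$. It\^o's product rule gives $\nabla_{ij}\Lambda_1=Y^{(i)}_TY^{(j)}_T\Lambda_1$, so $\nabla_{ii}\nabla_{jj}-\nabla_{ij}^2$ annihilates $\Lambda_1$. Now $\Lambda=\Lambda_1-\frac12\int|QY|^2dt+O(|Q|^3)$, and the quadratic term contains no product of entries from different rows. Hence, for $j=i+1$,
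$$(\nabla_{ii}\nabla_{jj}-\nabla_{ij}^2)\Lambda\,\big|_{Q=0}=\int_0^T(Y^{(i)}_t)^2dt+\int_0^T(Y^{(j)}_t)^2dt.$$
These terms cancel in the alternating sum. At $Q=0$, the same operator maps $1$ to $T^2+T(x^{(i)})^2+T(x^{(j)})^2$, which also cancels, and maps $g$ to $4x^{(i)}x^{(j)}$.
\end{proof}

Thus a change in the mean network effect can be hidden by a change in the dispersion of the coefficients. Let
$$\cQ_+:=\Big\{Q\in\cQ:\ \sum_{j\ne i}|Q_{ij}|<Q_{ii}\le1\text{ for all }i\Big\}.$$
These matrices are diagonally dominant, hence stable.

\begin{theorem}[Logarithmic lower bound]\label{th:low}
Fix $T>0$, and let $\nu=0$ and $\Sigma=I$. The infima below are over all estimators.
\begin{enumerate}
\item Suppose that the graph contains at least $\epsilon d$ node-disjoint cycles of length $2r\ge4$, with edges in both directions. Let $b=0$, and let $Y_0$ equal $1$ at two adjacent nodes of each cycle and $0$ elsewhere. There is $c=c(\epsilon,r,T)>0$ such that, for $d$ large enough,
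$$\inf_{\widehat\theta}\sup_{Q\in\cQ_+}\E\big|\widehat\theta-\bar\theta_1(Q)\big|\ge\frac c{(\log d)^4}.$$
\item Let the graph be arbitrary and $Y_0=0$. There is $c=c(T)>0$ such that, for $d$ large enough,
$$\inf_{\widehat\theta}\sup_{Q\in\cQ_+,\ b\in[-1,1]^d}\E\big|\widehat\theta-\bar\theta_2(Q)\big|\ge\frac c{(\log d)^4}.$$
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf:low}.\end{proof}

Part 1 applies to the square lattice. Now add to the noise of each node of that model an independent Poisson process with a fixed known intensity, however small. By Theorem \ref{th:avg}, the minimax error falls from at least $c(\log d)^{-4}$ to at most $Cd^{-1/2}$.

\section{Conclusion}
In this article, we have used the jumps of a GrOU process to estimate its dynamics matrix without bias on a fixed horizon. Under the stated conditions, this costs no asymptotic efficiency, and it gives the parametric rate for the average effects of a large network in which every node behaves differently. The conditions on the jumps are sharp in the sense of Theorem \ref{th:iff}. Without jumps, even cycles can rule out every polynomial rate.

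The results have limitations. The estimators need a continuous record, and their discretisation is not studied. The cell sizes were chosen to keep the proofs short, and the resulting constants are far too large to guide an implementation. The negative results concern a deterministic initial state, and do not cover the model in which $Y_0$ is known to follow the stationary law. Finally, we do not claim that the exponent $4$ in Theorem \ref{th:low} is optimal, and we leave open which graphs without even cycles admit unbiased estimators under a known Brownian noise.

\appendix
\section{Proofs}
\subsection{Notations and moment bounds}
In Appendices \ref{pf:gram}, \ref{pf:unb} and \ref{pf:avg}, the constants $c,C$ depend only on $k,T,B$, on $\omega$ when Assumption \ref{as:act} is used, and on their subscripts. By the invariance noted in Section \ref{sec:jumps}, we may take $J$ centred and $b=\E L_1$.

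Assumption \ref{as:mom} gives $\|L^{(j)}_1\|_p+\|Y_0^{(j)}\|_p\le Cp$. The cumulants of $L_1^{(j)}$ are therefore bounded, so that $|b^{(j)}|+\Sigma_{jj}\le C$ and $\int(z^{(j)})^{2p}\nu(dz)\le C_p$ for integers $p\ge1$. Since $L_t-bt$ is a martingale, $\|L^{(j)}_t\|_p\le Cp$ for $t\le T$. Gronwall's lemma applied to $\max_j\|Y_t^{(j)}\|_p$ in \eqref{eq:sde} then yields
\begin{equation}\label{eq:Ymom}
\sup_{t\le T}\max_j\|Y^{(j)}_t\|_p\le Cp,\qquad p\ge1.
\end{equation}

\subsection{Proof of Lemma \ref{lem:gram}}\label{pf:gram}
\begin{proof}
Write $G:=G_{n,m}$ and $s:=|S|$, and extend vectors of $\R^S$ by zero. The $\zeta_l$ are independent and identically distributed. Since the values of $\phi$ are uniformly distributed on $[-1,1]$,
\begin{equation}\label{eq:cf}
\E e^{\mathrm i\xi^\top\zeta_l}=\exp\Big(-\delta\int\Big(1-\frac{\sin\xi^\top z}{\xi^\top z}\Big)\nu(dz)\Big)\le e^{-\delta\Psi(\xi)/7},
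\end{equation}
where we used $1-\sin y/y\ge(1\wedge y^2)/7$.

\paragraph{The trace.} Each coordinate of $\zeta_l$ is symmetric, and its cumulant of order $2p$ is at most $C_p\delta$. As $\delta\le T$, we get $\E|\zeta_l|^{2p}\le C_p\delta$, hence $\sum_l\E|\zeta_l|^{2p}\le C_p$. Expand $\E(\sum_l|\zeta_l|^2)^p$ according to which indices coincide. This gives $\E(\tr G)^p\le C_p$.

\paragraph{One direction.} Divide the cells into $k$ groups of $\rho^2$ cells. Let $G^{(1)},\dots,G^{(k)}$ be the corresponding independent parts of $G$. Let $u$ be a fixed unit vector and $\eta$ an independent standard normal variable. By \eqref{eq:cf}, for $r>0$,
$$\E e^{-r^2(u^\top\zeta_l)^2/2}=\E e^{\mathrm i\eta ru^\top\zeta_l}\le1-\Pp(|\eta|\ge1)\big(1-e^{-\delta h(r)/7}\big)\le\exp\Big(-\frac{1\wedge\delta h(r)}{50}\Big).$$
The last step uses $\Pp(|\eta|\ge1)>0.3$ and $1-e^{-y}\ge(1\wedge y)/2$. Since $\rho^2\delta=|I_m|/k\ge T/(2km^2)$, we obtain
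\begin{equation}\label{eq:lap}
\E\exp\Big(-\frac{r^2}2u^\top G^{(a)}u\Big)\le\exp\Big(-\frac1{50}\min\Big\{\rho^2,\frac{Th(r)}{2km^2}\Big\}\Big).
\end{equation}

\paragraph{All directions.} For $a=1,\dots,s$ in turn, choose a unit vector $u_a$ orthogonal to $y_1,\dots,y_{a-1}$, as a measurable function of these vectors, and put
$$\gamma_a:=u_a^\top G^{(a)}u_a,\qquad y_a:=\gamma_a^{-1/2}G^{(a)}u_a\quad(y_a:=0\text{ if }\gamma_a=0).$$
The Cauchy-Schwarz inequality gives $G^{(a)}\succeq y_ay_a^\top$. The distance from $y_a$ to the span of its predecessors is at least $|u_a^\top y_a|=\gamma_a^{1/2}$. Hence
$$\det G\ge\det(y_1,\dots,y_s)^2\ge\gamma_1\cdots\gamma_s.$$
The smallest eigenvalue of $G$ is at least $\det G/(\tr G)^{s-1}$. With $x:=\rho^{1/(2k)}=2^{nm^3/(2k)}$, it follows that
\begin{equation}\label{eq:incl}
\{\gamma_a\ge1/x\text{ for all }a\}\cap\{\tr G\le x\}\subseteq\Omega_{n,m}.
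\end{equation}
Since $u_a$ depends only on the earlier groups, \eqref{eq:lap} applies to $\gamma_a$ conditionally on those groups.

\paragraph{Part 1.} Take $r=1$ in \eqref{eq:lap} and use $1-e^{-\gamma_a/2}\le\ind_{\{\gamma_a\ge1/x\}}+1/x$. The conditional probability of $\{\gamma_a\ge1/x\}$ is then at least $2c_1m^{-2}-1/x$, for some $c_1\in(0,1)$. For $n$ large, this is at least $c_1m^{-2}$ for all $m$. By \eqref{eq:incl} and Markov's inequality, $\Pp(\Omega_{n,m})\ge c_1^km^{-2k}-C/x$. For $n$ large, this is at least $c_1^km^{-2k}/2$ for all $m$.

\paragraph{Part 2.} Take $r=\sqrt x$ in \eqref{eq:lap}. Assumption \ref{as:act} gives
$$\frac{h(\sqrt x)}{m^2}\ge\frac{\log2}{4k}\,\omega\big(2^{n/(4k)}\big)\,nm.$$
Given $p$, Markov's inequality thus yields $\Pp(\gamma_a<1/x)\le e^{1/2}e^{-pnm}$ for all $m$, once $n$ is large. A sufficiently high moment of the trace gives $\Pp(\tr G>x)\le C_pe^{-pnm}$. We conclude by \eqref{eq:incl} and summation over $m$, enlarging $C_p$ to cover the small values of $n$. For those values, the sum over $m$ is also bounded, because $\omega(\sqrt x)\ge\omega(2^{m^3/(4k)})\to\infty$ as $m\to\infty$.
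\end{proof}

\subsection{Proof of Theorem \ref{th:unb}}\label{pf:unb}
\begin{proof}
For the weighted estimator, part 1 of Lemma \ref{lem:gram} shows that $\kappa$ is a constant bounded by $C$. Hence
\begin{equation}\label{eq:pi}
0\le\pi_m\le(Cm^{2k})^m.
\end{equation}
For the adaptive estimator, part 2 gives $\Pp(\kappa>n)\le C_pe^{-pn}$, and \eqref{eq:pi} is trivial. In both cases, $\kappa$ is $\cG$-measurable and $\E e^{p\kappa}\le C_p$ for all $p$.

\paragraph{Size of the terms.} On $\Omega_{\kappa,m}$ we have $\tr G_{\kappa,m}^{-1}\le k\rho$, with $\rho=2^{\kappa m^3}$ and $\delta=|I_m|/(k\rho^2)$. Lemma \ref{lem:stage} then gives
\begin{equation}\label{eq:U}
\|U_m\|_{[0,T]}^2\le T\,2^{-\kappa m^3},\qquad\|U_m'\|_{[0,T]}^2\le Cm^2\,2^{3\kappa m^3}.
\end{equation}
These bounds also hold off $\Omega_{\kappa,m}$, where $U_m=0$. By \eqref{eq:Z}, $|D_m|\le\|U_m\|_{[0,T]}\,\chi_m$, where, with $0/0:=0$,
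$$\chi_m:=\big\|(b-QY)^S\big\|_{[0,T]}+\frac{\big|\int U_m\,d(W^S)^\top\big|}{\|U_m\|_{[0,T]}}.$$
Given $\cG$, the second term is the norm of a centred Gaussian matrix, with second moment at most $\sum_{j\in S}\Sigma_{jj}$. Together with \eqref{eq:Ymom} and Minkowski's inequality, this gives $\|\chi_m\|_p\le Cp$.

Put $\alpha_m:=|R_{m-1}|\,\|U_m'\|_{[0,T]}$. There is a universal constant $c_0>0$ with $3m^3-\sum_{j<m}j^3\le2c_0-2m^2$ for all $m$. Since $\kappa\ge1$, \eqref{eq:U} implies
$$\alpha_m\le C^m\,2^{c_0\kappa}\,2^{-m^2}\prod_{j<m}\chi_j,\qquad|R_m|\le C^m\,2^{-m^2}\prod_{j\le m}\chi_j.$$
Apply H\"older's inequality with exponent $2p$ for $2^{c_0\kappa}$ and $2pm$ for each $\chi_j$. We obtain
\begin{equation}\label{eq:key}
\|\alpha_m\|_p+\|R_m\|_p\le(C_p\,m)^m\,2^{-m^2}.
\end{equation}
This remains summable after multiplication by the bound \eqref{eq:pi} for $\pi_m$ or for $\pi_{m+1}$.

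\paragraph{Telescoping.} The event $\Omega_{\kappa,m}$ holds whenever $\pi_m\ne0$. We may therefore use \eqref{eq:stage}, together with $R_{m-1}(I-D_m)=R_{m-1}-R_m$. With $\pi_0:=1$, this gives
\begin{equation}\label{eq:tele}
\begin{split}
\sum_{m\le M}\pi_mR_{m-1}\widehat q_m-q={}&\sum_{m\le M}\int_{I_m}\pi_mR_{m-1}U_m'\,dW^{(i)}\\
&+\sum_{m\le M}(\pi_m-\pi_{m-1})R_{m-1}q-\pi_MR_Mq.
\end{split}
\end{equation}
The integrands are $(\cG_t)$-predictable. By the Burkholder-Davis-Gundy inequality, the $m$-th integral has $L^p$ norm at most $C_p\|\pi_m\alpha_m\|_p$. By \eqref{eq:pi} and \eqref{eq:key}, the terms of both sums and the remainders $\pi_MR_Mq$ have summable $L^p$ norms. This proves the almost sure and $L^p$ convergence, and the moment bounds.

Each stochastic integral is centred given $\cG$. For the adaptive estimator the second sum vanishes, which proves part 2. For the weighted estimator,
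\begin{equation}\label{eq:diff}
(\pi_m-\pi_{m-1})R_{m-1}q=\Big(\frac{\ind_{\Omega_{\kappa,m}}}{\Pp(\Omega_{\kappa,m})}-1\Big)\,\pi_{m-1}R_{m-1}q.
\end{equation}
Here $\kappa$ is deterministic. The first factor is therefore centred and independent of $\cF_{T-T/m}$, while the rest is $\cF_{T-T/m}$-measurable. So \eqref{eq:diff} is centred given $Y_0$, which proves part 1.
\end{proof}

\subsection{Proof of Theorem \ref{th:eff}}\label{pf:eff}
\begin{proof}
We add an efficient stage before the unbiased ones. Recall that $\Sigma$ is observable, and let $\tau:=\lfloor T^{2/3}\rfloor$, so that $T>3\tau$. From $[0,\tau]$, compute
$$\widehat\mu:=\frac1\tau\int_0^\tau Y_t\,dt,\qquad\widehat\cI:=\frac1\tau I+\frac1\tau\int_0^\tau X(Y_t-\widehat\mu)^\top\Sigma^{-1}X(Y_t-\widehat\mu)\,dt.$$
Define the $(\cF_t)$-predictable weight
$$w_t:=\begin{cases}(T-3\tau)^{-1}\,\widehat\cI^{-1}X(Y_{t-}-\widehat\mu)^\top\Sigma^{-1},&\tau<t\le T-2\tau,\\[2pt]
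-\tau^{-1}\int_\tau^{T-2\tau}w_s\,ds,&T-2\tau<t\le T-\tau,\end{cases}$$
and $w_t:=0$ otherwise. Then $\int w\,dt=0$. Put $D_0:=I-\int w_tX(Y_t)\,dt$.

On each of the last $\tau$ unit intervals, compute the unbiased estimator of Theorem \ref{th:unb} and apply a fixed linear left inverse of $\vartheta\mapsto Q(\vartheta)$. Let $\vartheta^*$ be the average of the results, and set
$$\widetilde\vartheta_T:=-\int w\,dZ+D_0\vartheta^*.$$
The integral is the almost sure limit of its dyadic Riemann sums. Since $\int w\,dt=0$, the limit is unchanged if $Z$ is replaced by $Y-J^\circ$, so $\widetilde\vartheta_T$ is observable. By \eqref{eq:Z},
\begin{equation}\label{eq:efferr}
\widetilde\vartheta_T-\vartheta=-\int w\,dW+D_0(\vartheta^*-\vartheta).
\end{equation}
By \eqref{eq:Ymom}, Assumption \ref{as:mom} holds on each unit interval for some $B$. Also $|\widehat\cI^{-1}|_{op}\le\tau$, so all terms have moments of all orders. By the Markov property and Theorem \ref{th:unb}, the errors on the unit intervals are martingale differences. As $D_0$ is $\cF_{T-\tau}$-measurable, both terms in \eqref{eq:efferr} are centred.

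Now assume stability and stationarity. The martingale differences are identically distributed, so $\vartheta^*-\vartheta=O_\Pp(\tau^{-1/2})$. Since $Y_t-e^{-tQ}Y_0$ is independent of $Y_0$, polynomials of degree at most two in $Y_t$ have exponentially decaying autocovariances. Their averages over intervals of length $t$ are thus within $O_\Pp(t^{-1/2})$ of their means. It follows that
$$\widehat\mu-\mu,\qquad\widehat\cI-\cI,\qquad\int_\tau^{T-2\tau}w\,dt,\qquad I-\int_\tau^{T-2\tau}wX(Y)\,dt$$
are all $O_\Pp(\tau^{-1/2})$. On $(T-2\tau,T-\tau]$, the weight is constant and $O_\Pp(\tau^{-3/2})$. Hence $D_0=O_\Pp(\tau^{-1/2})$, and the last term of \eqref{eq:efferr} is $O_\Pp(1/\tau)=o_\Pp(T^{-1/2})$. Finally, $T\int w\Sigma w^\top dt\to\cI^{-1}$ in probability, the interval $(T-2\tau,T-\tau]$ contributing $O_\Pp(T/\tau^2)$. The central limit theorem for continuous martingales concludes the proof.
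\end{proof}

\subsection{Proof of Theorem \ref{th:avg}}\label{pf:avg}
\begin{proof}
Under Assumptions \ref{as:mom} and \ref{as:graph}, we have $|\Sigma|_{op}\le B$ and $|Q|_{op}\le B\sqrt k$.

\paragraph{Mean squared errors.} By \eqref{eq:mart}, $d(\bar\theta(\widetilde Q)-\bar\theta(Q))=\int K^\top dW$. Its second moment is
$$\E V\le Bk\sum_{i}\sum_m\E\alpha_{i,m}^2\le Cd,$$
by \eqref{eq:key}. For the weighted estimator, the stochastic integrals in \eqref{eq:tele} are bounded in the same way, using \eqref{eq:pi}. Let $\epsilon_{i,m}$ be the inner product of $v_i$ with the term \eqref{eq:diff} of row $i$. If $J$ has independent components and $S_i\cap S_j=\emptyset$, the two centred factors are independent of each other and of the past, so $\E(\epsilon_{i,m}\epsilon_{j,m})=0$. Each $S_i$ meets at most $k^2$ of the sets $S_j$. Hence $\|\sum_i\epsilon_{i,m}\|_2\le k\sqrt d\max_i\|\epsilon_{i,m}\|_2$, and summing over $m$ proves part 2.

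\paragraph{Concentration of $V$.} We show that
\begin{equation}\label{eq:conc}
d^{-1}\,\E\big|V-\E(V\mid\cG)\big|\to0.
\end{equation}
Let $V_M$ be the part of $V$ coming from the first $M$ stages. By \eqref{eq:key}, $d^{-1}\E(V-V_M)\to0$ as $M\to\infty$, uniformly in $d$. It is therefore enough to prove $\E\Var(V_M\mid\cG)\le C_Md$.

Given $\cG$, the entries of the matrices $D_{i,m}$, for $i\le d$ and $m<M$, form a Gaussian vector $\Xi$. A linear combination $a^\top\Xi$ equals $\int f^\top dZ$ for a $\cG$-measurable function $f$. The stages are disjoint and each node lies in at most $k$ neighbourhoods, so \eqref{eq:U} gives $\|f\|_{[0,T]}^2\le kT|a|^2$. By \eqref{eq:Z}, the conditionally centred part of this combination is
$$\int_0^T\Big(f(s)-\int_s^Te^{-(t-s)Q^\top}Q^\top f(t)\,dt\Big)^\top dW_s.$$
Its conditional variance is at most $C|a|^2$. Thus the conditional covariance of $\Xi$ has operator norm at most $C$.

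The variable $V_M$ is a polynomial in $\Xi$ with $\cG$-measurable coefficients. Its derivative with respect to one entry of $D_{i,l}$ is bounded in absolute value by
$$C\sum_j|\Sigma_{ij}|\sum_{m=l+1}^M\alpha_{j,m}\,\|U_{i,m}'\|_{[0,T]}\prod_{l'<m,\ l'\ne l}|D_{i,l'}|.$$
By Appendix \ref{pf:unb} and $\sum_j|\Sigma_{ij}|\le B$, this has $L^2$ norm at most $C_M$. There are at most $Mk^2d$ entries. The Gaussian Poincar\'e inequality now gives
$$\E\Var(V_M\mid\cG)\le C\,\E|\nabla_\Xi V_M|^2\le C_Md,$$
which proves \eqref{eq:conc}.

\paragraph{Asymptotic normality.} Let $G_i$ be the matrix $G_{\kappa,1}$ of row $i$. Keeping only the first stage and using Lemma \ref{lem:stage}, we get $V\ge c\sum_i1/\tr G_i$. The Cauchy-Schwarz inequality then gives $d/V\le Cd^{-1}\sum_i\tr G_i$. By Lemma \ref{lem:gram},
$$\E\tr G_i\le\sum_n\|\tr G_{n,1}\|_2\,\Pp(\kappa=n)^{1/2}\le C.$$
So $d/V$ is bounded in probability, and \eqref{eq:conc} yields $\E(V\mid\cG)/V\to1$ in probability. The process $\E(V\mid\cG)^{-1/2}\int_0^tK^\top dW$ is a continuous $(\cG_t)$-martingale whose quadratic variation at time $T$ tends to $1$. Its terminal value is thus asymptotically standard normal, and Slutsky's lemma completes the proof.
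\end{proof}

\subsection{Proof of Theorem \ref{th:iff}}\label{pf:iff}
\begin{proof}
Assumption \ref{as:mom} holds with $B$ locally bounded in $(Q,b)$. Restricting $\nu$ to $F^c$ lowers $h$ by at most $\nu(F)$. Sufficiency in both parts therefore follows from Theorem \ref{th:unb}.

For necessity, let $u$ be a unit vector with $uu^\top\in\cQ$, and let $s>0$. Put
$$\psi:=\Psi(su),\qquad F:=\{z:|u^\top z|>1/s\},\qquad\beta_0:=\int_Fu^\top z\,\nu(dz),\qquad\sigma^2:=\int|z|^2\nu(dz).$$
Then $\nu(F)\le\psi$ and $\beta_0^2\le\sigma^2\psi$. Suppose that $\widehat Q$ is exact under $\nu$ and under $\nu|_{F^c}$.

\paragraph{Removing the large jumps.} Let $\Pp$ be the law with $Q=0$, \Levy measure $\nu$ and centred noise. Define $\Pp'$ by the density
$$\Gamma:=\frac{d\Pp'}{d\Pp}=e^{T\nu(F)}\,\ind_{\{\text{no jump lies in }F\}}\,\exp\big(\beta_0u^\top W_T-\beta_0^2T/2\big).$$
We have $\E'\Gamma^2=\E\Gamma^3=\exp(2T\nu(F)+3T\beta_0^2)\le\exp((2+3\sigma^2)T\psi)$.

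The law $\Pp'$ belongs to the model with $Q=0$ and \Levy measure $\nu|_{F^c}$. Under $\Pp'$, we have $u^\top Y=w+M$, where $w$ is a standard Brownian motion and $M$ is an independent centred pure-jump \Levy process with jumps bounded by $1/s$. The second and fourth cumulants of $M_T$ are at most $T\psi/s^2$ and $T\psi/s^4$. The variable $N:=\int_0^TM\,dw$ is Gaussian given $M$, so
$$\E'N^4=3\,\E'\Big(\int_0^TM_t^2dt\Big)^2\le3T^2(3T^2\psi^2+T\psi)\,s^{-4}.$$

\paragraph{Differentiating the mean.} Now replace $Q=0$ by $Q=\lambda uu^\top$ and add $\beta u$ to the drift of the noise. By Girsanov's theorem, the new law has density
$$\Lambda(\lambda,\beta)=\exp\Big(\int_0^T(\beta-\lambda u^\top Y)\,dw-\frac12\int_0^T(\beta-\lambda u^\top Y)^2dt\Big)$$
with respect to $\Pp'$. The statistic $\widehat\lambda:=u^\top\widehat Qu$ satisfies $\E'[\widehat\lambda\,\Lambda(\lambda,\beta)]=\lambda$.

This identity may be differentiated under the expectation. Indeed, for any partial derivative $\partial$ of any order, $\partial\Lambda/\Lambda$ is a polynomial in $(\lambda,\beta)$ and in four integrals of the path. Its second moment under the new law is locally bounded, as is that of $\widehat\lambda$. So $\E'|\widehat\lambda\,\partial\Lambda|$ is locally bounded for every $\partial$. Fubini's theorem and the Sobolev inequality on a square then show that the local suprema of $|\widehat\lambda\,\partial\Lambda|$ are integrable.

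At the origin, It\^o's formula gives
$$\Big(\partial_\lambda+\frac12\partial_\beta^2\Big)\Lambda=-\int_0^T(w+M)\,dw+\frac12(w_T^2-T)=-N.$$
(The cancellation of the Brownian terms is akin to the degeneracy of fixed-effects autoregressions at a unit root; see \citealp{DJ16}.) Hence $\E'[\widehat\lambda N]=-1$. Two applications of the Cauchy-Schwarz inequality yield
\begin{equation}\label{eq:contra}
1\le(\E|\widehat Q|^2)^{1/2}(\E'N^4)^{1/4}(\E'\Gamma^2)^{1/4}\le\frac Cs\,(\psi+\psi^2)^{1/4}\exp\Big(\frac{2+3\sigma^2}4\,T\psi\Big),
\end{equation}
where $C$ does not depend on $u$ or $s$.

\paragraph{Choice of $u$ and $s$.} If the graph is complete, every $u$ is allowed. If $\nu$ is concentrated on the axes, then $\Psi(\xi)=\sum_j\Psi(\xi^{(j)}e_j)\ge\Psi(|\xi|d^{-1/2}e_j)$ for some coordinate vector $e_j$, and $e_je_j^\top\in\cQ$.

In both cases, if $h(1)=0$, there is an allowed pair $(u,s)$ with $\psi=0$. Then $\nu|_{F^c}=\nu$, and \eqref{eq:contra} is false for every $T$. This proves part 1.

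If $h(r)/\log r$ does not tend to infinity, there are $a>0$ and allowed pairs $(u_n,s_n)$ with $s_n\to\infty$ and $\psi\le a\log s_n$. When $(2+3\sigma^2)aT<4$, the right-hand side of \eqref{eq:contra} tends to zero. This proves part 2.
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}\label{pf:low}
\begin{proof}
We use a submodel made of $n$ independent blocks with parameters $\vartheta_1,\dots,\vartheta_n$, where $n$ is of order $d$.

In part 1, the blocks are the cycles, each numbered so that $x=(1,1,0,\dots,0)^\top$. The parameter $\vartheta$ of a block consists of its diagonal entries and the entries on its cycle edges. All other off-diagonal entries of $Q$ are $0$, and all other diagonal entries are $1$. We take $\cD$ and $g$ from Lemma \ref{lem:cycle}, so that $\cD g=4$.

In part 2, the blocks are single nodes, $Q$ is diagonal, $\vartheta=(\lambda,\beta)=(Q_{ii},b^{(i)})$ and $g(\vartheta)=\lambda$. We take $\cD=\partial_\lambda+\frac12\partial_\beta^2$. It annihilates the likelihood at the origin, by the calculation of Appendix \ref{pf:iff} with $M=0$.

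In both cases the target is $d^{-1}\sum_lg(\vartheta_l)$ with $g$ linear. The operator $\cD$ has order two and constant coefficients, and the block likelihood $\Lambda$ satisfies
\begin{equation}\label{eq:annih}
\cD\Lambda(0)=0,\qquad\cD1=0,\qquad\cD g(0)\ne0.
\end{equation}
Constants below depend only on $\epsilon,r$ and $T$.

\paragraph{Polynomial approximation of the likelihood.} Let $\Pp_0$ be the law of a block at $\vartheta=0$, under which $Y$ is a Brownian motion. The function $\Lambda$ extends to complex $\vartheta$. With $f_t:=b-QY_t$, we have $|\Lambda(\vartheta)|\le\exp(\int\operatorname{Re}f^\top dY+\frac12\int|f|^2dt)$. The Cauchy-Schwarz inequality and the supermartingale property of stochastic exponentials give
$$\E_0|\Lambda(\vartheta)|\le\Big(\E_0\exp\Big(3\int_0^T|f_t|^2dt\Big)\Big)^{1/2}.$$
As $\sup_{t\le T}|Y_t|$ has Gaussian tails, this is bounded on some complex ball $|\vartheta|\le2r_0$, with $0<r_0\le1$. Let $\Lambda_N$ be the Taylor polynomial of $\Lambda$ of degree $N$ at the origin. Cauchy's formula for $z\mapsto\Lambda(z\vartheta)$ on the circle $|z|=2$ shows that
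\begin{equation}\label{eq:taylor}
\sup_{|\vartheta|\le r_0}\E_0|\Lambda(\vartheta)-\Lambda_N(\vartheta)|\le C2^{-N}.
\end{equation}

\paragraph{Two priors.} The strictly diagonally dominant block parameters form an open convex cone. Choose a basis in this cone, small enough that the parallelepiped $\Theta$ it spans lies in $\{|\vartheta|\le r_0\}$. Every point of $\Theta$ other than the origin is allowed in the theorem. By Fatou's lemma the risk is lower semicontinuous in the parameters, so allowing the origin as well does not increase its supremum.

A.~A.~Markov's inequality states that $\sup_{[0,1]}|P'|\le2N^2\sup_{[0,1]}|P|$ for polynomials of degree at most $N$. Applying it twice in the directions of the edges of $\Theta$, we get $|\cD P(0)|\le CN^4\sup_\Theta|P|$ for every polynomial $P$ of degree at most $N$ in $\vartheta$. By the Hahn-Banach and Riesz theorems, there is a signed measure $\varsigma$ on $\Theta$, of total variation at most $CN^4$, with $\int P\,d\varsigma=\cD P(0)$ for all such $P$.

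Let $N\ge2$. By \eqref{eq:annih}, $\varsigma$ is non-zero and has total mass zero. So $\varsigma=a(\Pi_1-\Pi_0)$ for two probability measures $\Pi_0,\Pi_1$ and some $0<a\le CN^4$. Moreover $\int\Lambda_N\,d\varsigma=\cD\Lambda(0)=0$. With \eqref{eq:taylor}, we obtain
$$\Big|\int g\,d\Pi_1-\int g\,d\Pi_0\Big|\ge cN^{-4},\qquad\E_0\Big|\int\Lambda\,d\Pi_1-\int\Lambda\,d\Pi_0\Big|\le C2^{-N}.$$

\paragraph{Testing.} Take $N:=\lceil2\log_2d\rceil$. For $\iota\in\{0,1\}$, draw the block parameters independently from $\Pi_\iota$, and write $\E^\iota$ for the resulting expectation. The two laws of the data are within total variation distance $Cn2^{-N}\le C/d$. The means $m_\iota$ of the target satisfy $|m_1-m_0|\ge c(\log d)^{-4}$. For any estimator, the triangle inequality then gives
$$\E^0|\widehat\theta-m_0|+\E^1|\widehat\theta-m_1|\ge|m_1-m_0|\,(1-C/d).$$
Under each prior, the target is within $Cd^{-1/2}$ of $m_\iota$ in $L^1$. Hence one of the two Bayes risks is at least $c(\log d)^{-4}$ for $d$ large, and so is the maximal risk.
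\end{proof}

\begin{thebibliography}{99}
\bibitem[Bao et al.(2015)]{BUWY15} Bao, Y., Ullah, A., Wang, Y. \& Yu, J. (2015), `Bias in the estimation of mean reversion in continuous-time L\'evy processes', \emph{Economics Letters} \textbf{134}, 16--19.
\bibitem[Bodnarchuk \& Kulik(2009)]{BK09} Bodnarchuk, S. V. \& Kulik, A. M. (2009), `Conditions for the existence and smoothness of the distribution density of the Ornstein-Uhlenbeck process with L\'evy noise', \emph{Theory of Probability and Mathematical Statistics} \textbf{79}, 23--38.
\bibitem[Cai \& Low(2011)]{CL11} Cai, T. T. \& Low, M. G. (2011), `Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', \emph{Annals of Statistics} \textbf{39}, 1012--1041.
\bibitem[Chamberlain(2022)]{Cha22} Chamberlain, G. (2022), `Feedback in panel data models', \emph{Journal of Econometrics} \textbf{226}, 4--20.
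\bibitem[Chen \& Veraart(2026)]{CV26} Chen, J. \& Veraart, A. E. D. (2026), `Edge-indexed network time series with graph Ornstein-Uhlenbeck dynamics', arXiv:2605.15907.
\bibitem[Courgeau \& Veraart(2020a)]{CV20a} Courgeau, V. \& Veraart, A. E. D. (2020a), `Likelihood theory for the Graph Ornstein-Uhlenbeck process', arXiv:2005.12720.
\bibitem[Courgeau \& Veraart(2020b)]{CV20b} Courgeau, V. \& Veraart, A. E. D. (2020b), `High-frequency estimation of the L\'evy-driven Graph Ornstein-Uhlenbeck process', arXiv:2008.10930.
\bibitem[Deshpande et al.(2018)]{DMST18} Deshpande, Y., Mackey, L., Syrgkanis, V. \& Taddy, M. (2018), `Accurate inference for adaptive linear models', \emph{Proceedings of the 35th International Conference on Machine Learning}.
\bibitem[Dexheimer \& Jeszka(2026)]{DJ26} Dexheimer, N. \& Jeszka, N. (2026), `Sparse estimation for high-dimensional L\'evy-driven Ornstein-Uhlenbeck processes from discrete observations', arXiv:2603.06176.
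\bibitem[Dhaene \& Jochmans(2016)]{DJ16} Dhaene, G. \& Jochmans, K. (2016), `Likelihood inference in an autoregression with fixed effects', \emph{Econometric Theory} \textbf{32}, 1178--1215.
\bibitem[Hartman \& Wintner(1942)]{HW42} Hartman, P. \& Wintner, A. (1942), `On the infinitesimal generators of integral convolutions', \emph{American Journal of Mathematics} \textbf{64}, 273--298.
\bibitem[Jacod et al.(2009)]{JLMPV09} Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. \& Vetter, M. (2009), `Microstructure noise in the continuous case: the pre-averaging approach', \emph{Stochastic Processes and their Applications} \textbf{119}, 2249--2276.
\bibitem[Lee(2026)]{Lee26} Lee, W. (2026), `Identification and estimation of dynamic random coefficient models', \emph{Review of Economic Studies}, forthcoming; arXiv:2505.01600.
\bibitem[Lepski et al.(1999)]{LNS99} Lepski, O., Nemirovski, A. \& Spokoiny, V. (1999), `On estimation of the $L_r$ norm of a regression function', \emph{Probability Theory and Related Fields} \textbf{113}, 221--253.
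\bibitem[Liptser \& Shiryaev(2001)]{LS01} Liptser, R. S. \& Shiryaev, A. N. (2001), \emph{Statistics of Random Processes II: Applications}, 2nd edn, Springer.
\bibitem[Lucchese et al.(2023)]{LPV23} Lucchese, L., Pakkanen, M. S. \& Veraart, A. E. D. (2023), `Estimation and inference for multivariate continuous-time autoregressive processes', arXiv:2307.13020.
\bibitem[Mai(2014)]{Mai14} Mai, H. (2014), `Efficient maximum likelihood estimation for L\'evy-driven Ornstein-Uhlenbeck processes', \emph{Bernoulli} \textbf{20}, 919--957.
\bibitem[McLeish(2011)]{McL11} McLeish, D. (2011), `A general method for debiasing a Monte Carlo estimator', \emph{Monte Carlo Methods and Applications} \textbf{17}, 301--315.
\bibitem[Pesaran \& Smith(1995)]{PS95} Pesaran, M. H. \& Smith, R. (1995), `Estimating long-run relationships from dynamic heterogeneous panels', \emph{Journal of Econometrics} \textbf{68}, 79--113.
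\bibitem[Rhee \& Glynn(2015)]{RG15} Rhee, C.-H. \& Glynn, P. W. (2015), `Unbiased estimation with square root convergence for SDE models', \emph{Operations Research} \textbf{63}, 1026--1043.
\bibitem[Sato(1999)]{Sato99} Sato, K. (1999), \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press.
\bibitem[Tang \& Chen(2009)]{TC09} Tang, C. Y. \& Chen, S. X. (2009), `Parameter estimation and bias correction for diffusion processes', \emph{Journal of Econometrics} \textbf{149}, 65--81.
\bibitem[Tang \& Yu(2026)]{TY26} Tang, X. \& Yu, P. (2026), `Estimation of random-coefficient dynamic panel data models with a fixed $T$', arXiv:2608.23988.
\bibitem[Yin et al.(2021)]{YSM21} Yin, H., Safikhani, A. \& Michailidis, G. (2021), `A general modeling framework for network autoregressive processes', arXiv:2110.09596.
\bibitem[Yu(2012)]{Yu12} Yu, J. (2012), `Bias in the estimation of the mean reversion parameter in continuous time models', \emph{Journal of Econometrics} \textbf{169}, 114--122.
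\end{thebibliography}

\end{document}
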